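# A Critical Cost for Robust Regression with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model with a reject option may pay a fixed cost instead of predicting. Existing theory identifies the optimal rule and consistent surrogate losses, but does not say whether the option makes learning itself easier. We answer this question for smooth bounded robust losses $\rho$. The answer is governed by one number, the *critical cost*
$$c^\star=\max_{\lambda\ge0}\ \inf_t\ \{\rho(t)+\lambda\rho''(t)\}.$$
Below $c^\star$, rejection restores Jensen's inequality for the nonconvex loss. A learner can then compete with the best regressor in a class at the rates of least squares, under every distribution. It can also agnostically learn linear regressor-rejector pairs of fixed norm and margin in polynomial time. Above $c^\star$, the minimax rate is $n^{-1/2}$. For the Tukey and Andrews losses, polynomial-time learning is then also impossible under a standard lattice assumption. For Tukey's biweight, $c^\star=(3+2\sqrt{21})/25\approx0.4866$, and the rate at this cost is $n^{-2/3}$.

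## 1 Introduction

In risk-sensitive applications, passing a case to a human can be much cheaper than getting it wrong. *Learning with rejection* models this choice by letting the learner pay a cost $c$ instead of predicting [7]. Most of its theory concerns the Bayes optimal rule and the surrogate losses that recover it [2, 9].

In classification, rejection has a second benefit. Bousquet and Zhivotovskiy [4] and Neu and Zhivotovskiy [17] showed that any cost below $1/2$ lets a learner match the best classifier in a class at rate $1/n$ rather than $n^{-1/2}$, with no margin assumption. The idea is to reject where plausible classifiers disagree.

For regression, Cheng et al. [6] formulated *regression with cost-based rejection* (RcR). For the squared loss, they gave a consistent surrogate and an estimation error bound of order $n^{-1/2}$. Mao et al. [16] extended the surrogate to all bounded losses. These objectives are nonconvex, and Li et al. [13] showed that joint training of regressor and rejector can have bad local optima. Plug-in rules [18, 23] avoid joint training, but their rates require smoothness of the conditional distribution. None of these works shows that rejection lowers the sample complexity or the computational complexity of regression.

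We study this question for the bounded losses of robust regression, for which ordinary regression is difficult in both respects. The classification argument does not apply, because two good regressors typically disagree slightly everywhere. If they differ by $\delta$, rejecting may waste a constant, while averaging may increase a nonconvex loss by order $\delta^2$. Our solution is to average and to reject *with probability of order $\delta^2$*. This works up to the cost $c^\star$. For Tukey's biweight, the outcome is as follows.

| | $0<c<c^\star$ | $c=c^\star$ | $c>c^\star$ |
|---|---|---|---|
| Minimax excess risk over $N$ regressors | $\frac{\log N}{n}$ | $\left(\frac{\log N}{n}\right)^{2/3}$ | $\left(\frac{\log N}{n}\right)^{1/2}$ |
| Agnostic learning of linear pairs of fixed norm and margin | polynomial time | not determined | as hard as worst-case lattice problems |

Our contributions are the following:

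- We give a formula for the critical cost, evaluate it for four standard losses, and prove a Jensen inequality with rejection.
- We show that, for every robust loss, this cost separates fast from slow minimax rates. The fast rates extend to unconstrained linear classes and to nonparametric classes.
- We give a polynomial-time, distribution-free agnostic learner below the critical cost. For the Tukey and Andrews losses, we prove hardness at every larger cost.

## 2 Preliminaries

This section fixes the setting and credits the techniques that we build on.

### 2.1 Robust Regression

The learner receives $n$ independent examples $(x,y)\in\mathcal X\times\mathbb R$ from an arbitrary distribution. A regressor $h$ has risk $R(h)=\mathbb E\,\rho(h(x)-y)$.

**Definition 1 (Robust loss).** A function $\rho:\mathbb R\to[0,1]$ is a *robust loss* if:

- it is even and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(\infty)=1$;
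- $\rho'$ exists and is Lipschitz, and $\rho''$ is continuous outside a finite set.

We evaluate $\rho''$ only outside that finite set. For a label distribution $p$ and $h\in\mathbb R$, we write $R_p(h)=\mathbb E_{Y\sim p}\,\rho(h-Y)$. Constants hidden by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\rho$ unless stated otherwise.

### 2.2 Regression with Cost-based Rejection

A *pair* $f=(h,r)$ consists of a regressor $h$ and an acceptance probability $r:\mathcal X\to[0,1]$. For a cost $c\in(0,1]$, its loss and risk are
$$\mathcal L_c(h,r,y)=r\,\rho(h-y)+(1-r)\,c,\qquad R_c(f)=\mathbb E\,\mathcal L_c(f(x),y).$$
This has the form of the sigmoid surrogate in [6]. The pair is *hard* if $r$ takes values in $\{0,1\}$, and $\mathcal L_c$ is then the RcR loss itself.

Thresholding $r$ at one uniformly random level gives a hard pair with the same expected risk. Our upper bounds therefore also hold for learners that must output hard pairs. They hold for instance-dependent costs $c(x)\le c$ as well, with the benchmarks unchanged. At $c=1$ rejection never helps, so this case is ordinary regression.

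As in [4, 17], the learner may output a pair outside the benchmark class. We consider benchmarks that reject and benchmarks that do not. The second kind corresponds to the comparison with supervised regression in the experiments of [6].

### 2.3 Related Techniques

Our two-step estimator follows Audibert's star algorithm [1] and its abstaining version [4]. We analyze it by offset Rademacher complexity [14]. The link between nonunique minimizers and slow rates is well known [22].

Our efficient learner uses polynomial kernels [19] and a projection performed after the instance is seen [15]. In the usual kernel method, the degree grows as the target error shrinks. Birnbaum and Shalev-Shwartz [3] lower the degree by accepting a multiplicative approximation. Here rejection absorbs the whole approximation error at a fixed degree.

Minimizing the empirical Tukey loss is NP-hard [8], but this does not rule out learners that reject or leave the linear class. Our reduction starts from continuous LWE [5], as do the hardness results for halfspaces and ReLUs in [10, 20].

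The differential inequality behind our results is the classical condition of trigonometric convexity [12]. Robust losses also have a classical representation by outlier weights [11]. Those weights depend on the label, whereas a rejector sees only $x$.

## 3 The Critical Cost

### 3.1 Definition and Values

**Definition 2 (Critical cost).** The critical cost of a robust loss is
$$c^\star=\max_{\lambda\ge0}\ \inf_t\ \{\rho(t)+\lambda\rho''(t)\}.$$

The infimum is continuous in $\lambda$. It tends to $-\infty$ as $\lambda\to\infty$, because $\rho$ is not convex. Hence the maximum is attained.

**Theorem 3.** *The standard losses have the following critical costs.*

| Loss | $\rho(t)$ | $c^\star$ |
|---|---|---|
| Geman–McClure | $t^2/(1+t^2)$ | $1/4$ |
| Welsch | $1-e^{-t^2/2}$ | $1-e^{-1/2}$ |
| Tukey | $1-(1-t^2)_+^3$ | $(3+2\sqrt{21})/25$ |
| Andrews | $\sin^2\left(\frac\pi2\min\{\lvert t\rvert,1\}\right)$ | $1/2$ |

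Appendix A.2 contains the calculations. Applied to the squared loss, the formula gives $+\infty$, so the transition does not appear in the setting of [6].

### 3.2 Averaging with Rejection

Suppose $c^\star>0$. Fix a maximizer $\lambda>0$ in Definition 2 and put
$$\omega=\lambda^{-1/2},\qquad C(v)=\cos\big(\min\{\omega|v|,\pi\}\big).$$
Let $\mu$ be a finitely supported distribution of predictions $U$, such as the outputs of an ensemble. We merge them into one action:
$$h_\mu\in\arg\max_{h\in\mathbb R}\ \mathbb E_\mu C(U-h),\qquad r_\mu=\big(\mathbb E_\mu C(U-h_\mu)\big)_+ .\tag{1}$$
The maximizer is chosen in the convex hull of the support. Thus $h_\mu$ is a smoothed mode of the ensemble, and $r_\mu$ measures how strongly the ensemble agrees with it.

**Theorem 4.** *Let $\rho$ be a robust loss.*

1. *If $c\le c^\star$, then for all $\mu$ and $y$,*
$$\mathcal L_c(h_\mu,r_\mu,y)\le \mathbb E_\mu\,\rho(U-y)-(c^\star-c)(1-r_\mu).$$
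2. *If $c>c^\star$, there are a symmetric, finitely supported $p$ and an $a>0$ with*
$$R_p(a)=R_p(-a)=\min_hR_p(h)<R_p(0)<c.$$

We prove this in Appendix A.1. Part 1 is Jensen's inequality with a bonus for disagreement, as a strongly convex loss would provide. Part 2 is the obstruction above $c^\star$: two different predictions are both optimal, and both are better than rejecting.

## 4 Theoretical Analysis

We derive the statistical consequences of Theorem 4 first and the computational consequences second.

### 4.1 Estimation Error Bound and Minimax Rates

The *midpoint* $f\oplus f'$ of two hard pairs is defined at each instance as follows.

- If both accept, it predicts $(h+h')/2$ and accepts with probability $C((h-h')/2)_+$.
- If exactly one accepts, it uses that prediction and accepts with probability $1/2$.
- If both reject, it rejects.

Let $\mathcal F$ be a class of hard pairs, let $c<c'$, and write $\widehat R$ for empirical risk. Our estimator is
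$$f_1\in\arg\min_{f\in\mathcal F}\widehat R_{c'}(f),\qquad f_2\in\arg\min_{f\in\mathcal F}\widehat R_{(c+c')/2}(f_1\oplus f),\qquad \hat f=f_1\oplus f_2 .\tag{2}$$
We make the usual measurability assumptions. If the minima are not attained, $1/n$-approximate minimizers suffice.

Let $\mathcal N(s)$ be the largest empirical $L_2$ covering number at scale $s$ of the losses $\{\mathcal L_c(f\oplus f',\cdot):f,f'\in\mathcal F\}$. Put $H(s)=\log(2\mathcal N(s))$.

**Theorem 5.** *If $c<c'\le c^\star$, then under every distribution,*
$$\mathbb E R_c(\hat f)-\inf_{f\in\mathcal F}R_{c'}(f)\ \lesssim\ \inf_{s>0}\left\{\frac{H(s)}{(c'-c)n}+\frac1{\sqrt n}\int_0^s\sqrt{H(u)}\,du\right\}.$$
*For $n\ge2$, the right side is at most a constant times $(c'-c)^{-1}$ times:*

1. *$(\log N)/n$, for a class of $N\ge2$ pairs;*
2. *$(d\log n)/n$, for linear regressors on $\mathbb R^d$ with or without halfspace rejectors, with no bounds on features, labels or weights;*
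3. *$n^{-2/(2+\alpha)}$, for non-rejecting regressors with uniform $L_2$ entropy $O(s^{-\alpha})$, $0<\alpha<2$. Here the constant also depends on the entropy bound.*

Appendix B.1 gives the proof. If the benchmark never rejects, we take $c'=c^\star$, and the left side is exactly the excess over the best regressor. The three rates are those of least squares [14]. A benchmark that rejects pays an additional $c'-c$ times its rejection rate.

To state the converse, define the minimax excess risk
$$\mathcal M_c(N,n)=\sup_{|\mathcal H|\le N}\ \inf_{\hat f}\ \sup_{P}\ \Big\{\mathbb ER_c(\hat f)-\min_{h\in\mathcal H}R(h)\Big\}.$$
The first supremum ranges over feature spaces and classes of regressors.

**Theorem 6.** *Let $\rho$ be a robust loss, $2\le N\le2^n$, and $\varepsilon=(\log N)/n$. With constants depending on $\rho$ and $c$,*
$$\mathcal M_c(N,n)\asymp\begin{cases}\varepsilon,&c<c^\star,\\ \varepsilon^{1/2},&c>c^\star.\end{cases}$$
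*For the Tukey loss, $\mathcal M_{c^\star}(N,n)\asymp\varepsilon^{2/3}$.*

The proof is in Appendix B.2. Its lower bounds use only linear regressors, so they also apply to the full linear class with $\varepsilon=d/n$.

### 4.2 Computational Complexity

Now let $\|x\|\le1$ in $\mathbb R^d$, with arbitrary labels. A *linear pair* has a regressor $\langle\theta,x\rangle$ with $\|\theta\|\le B$ and a score $\sigma(x)=\langle\beta,x\rangle+\beta_0$ with $\|\beta\|+|\beta_0|\le1$. It accepts when $\sigma(x)>0$.

Its *margin risk* $R_c^\tau(\theta,\sigma)$ is its RcR risk, except that instances with $|\sigma(x)|<\tau$ are charged $1$. Taking $\sigma\equiv1$ gives the ordinary risk $R(\theta)$. We count arithmetic operations and evaluations of $\rho$, $\rho'$ and elementary functions.

**Theorem 7.** *Let $\rho$ be a robust loss, $c<c^\star$ and $B>0$. There is a constant $K=\exp\big(O((1+B)^3/(c^\star-c))\big)$ such that each of the following is achieved, under every distribution, by a learner running in time polynomial in $n$ and $d$:*

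1. $\mathbb ER_c(\hat f)\le\inf_{\|\theta\|\le B}R(\theta)+Kn^{-1/2}$;
2. $\mathbb ER_c(\hat f)\le\inf_{\theta,\sigma}R_c^\tau(\theta,\sigma)+Kn^{-\tau^2/6}$ *for all $\tau\in(0,1]$ simultaneously.*

Appendix C describes and analyzes the learner. It uses gradient descent to predict the first $k$ moments of a distribution of predictions, and then applies (1). The bonus in Theorem 4 pays for ignoring the higher moments, so $k$ does not depend on the target accuracy.

For fixed $B$, $\tau$ and $c<c^\star$, excess risk $\epsilon$ therefore takes time $\mathrm{poly}(d,1/\epsilon)$. The next theorem shows that this range of costs is sharp.

**Theorem 8.** *Let $\rho$ be the Tukey or Andrews loss, and fix any $c>c^\star$ and $B>0$. Suppose a learner runs in time $\mathrm{poly}(d,1/\epsilon)$ and achieves*
$$\mathbb ER_c(\hat f)\le\inf_{\|\theta\|\le B}R(\theta)+\epsilon$$
*under every distribution with $\|x\|\le1$. Its output may be any efficiently evaluable pair. Then the lattice problems GapSVP and SIVP can be approximated within polynomial factors, in the worst case, in quantum polynomial time.*

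The reduction is in Appendix D. Since $\sigma\equiv1$ is allowed, the hardness also covers linear pairs at every margin.

## 5 Conclusion

For robust regression, a sufficiently cheap reject option makes learning easier, and an explicit formula says how cheap it must be. Below the critical cost, rejection compensates for the nonconvexity of the loss, which gives least-squares rates and polynomial-time agnostic learning. Above it, the statistical benefit disappears for every robust loss. For the Tukey and Andrews losses, the computational benefit disappears at the same point.

## A Proofs for the Critical Cost

### A.1 Proof of Theorem 4

**Part 1.** Put $\rho_\star=\rho-c^\star$ and $g=\rho_\star+\rho''/\omega^2$, so that $g\ge0$. Variation of constants gives
$$\rho_\star(t+v)=\rho_\star(t)\cos\omega v+\rho'(t)\frac{\sin\omega v}{\omega}+\omega\int_0^v\sin(\omega(v-s))\,g(t+s)\,ds.\tag{3}$$
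The last term is nonnegative when $|v|\le\pi/\omega$. In particular,
$$\rho_\star(t)+\rho_\star(t')\ge0\tag{4}$$
when $|t-t'|=\pi/\omega$. If $|t-t'|>\pi/\omega$, multiply both points by a common factor in $(0,1)$ so that their distance becomes $\pi/\omega$. Neither loss increases, so (4) holds in this case too.

Let $S(v)=\omega^{-1}\sin\omega v$ for $|v|\le\pi/\omega$, and $S(v)=0$ otherwise. Then $C'=-\omega^2S$. By (3) and (4), for all real $u,b,y$,
$$\rho(u-y)\ \ge\ \varphi_b(u):=c^\star+\rho_\star(b-y)\,C(u-b)+\rho'(b-y)\,S(u-b).\tag{5}$$

Choose $b=h_\mu$ if $r_\mu>0$, and $b=y$ otherwise. We claim that
$$\mathcal L_{c^\star}(h_\mu,r_\mu,y)\le\mathbb E_\mu\varphi_b(U),\qquad \mathbb E_\mu[1-C(U-b)]\le2(1-r_\mu).\tag{6}$$

If $r_\mu>0$, optimality of $h_\mu$ gives $\mathbb E_\mu S(U-b)=0$. Also $\mathbb E_\mu C(U-b)=r_\mu$. The first relation is then an equality, and the second follows at once.

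If $r_\mu=0$, then $\mathbb E_\mu C(U-y)\le0$. Since $\varphi_y(u)=c^\star-c^\star C(u-y)$, its mean is at least $c^\star$, which is the loss of rejecting. The second relation follows from $C\ge-1$.

Part 1 now follows from (5), (6) and $\mathcal L_c=\mathcal L_{c^\star}-(c^\star-c)(1-r)$.

**Part 2.** Consider the convex set of points $(\mathbb E\rho(Y),\mathbb E\rho''(Y))$, where $Y$ is finitely supported. Suppose it misses the open quadrant $(-\infty,c)\times(-\infty,0)$. Separation gives $\lambda_0,\lambda_1\ge0$, not both zero, with $\lambda_0\rho+\lambda_1\rho''\ge\lambda_0c$. Since $\rho$ is not convex, $\lambda_0>0$. This implies $c\le c^\star$, a contradiction.

Hence some $p$ has $R_p(0)<c$ and $R_p''(0)<0$. Symmetrizing $p$ preserves both properties. The function $R_p$ is then even, continuous, at most $1$, and tends to $1$ at infinity. Zero is not a minimizer, so the minimum is attained at some $\pm a\ne0$. ∎

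### A.2 Proof of Theorem 3

Any $\lambda\ge0$ gives a lower bound on $c^\star$. Any $Y$ with $\mathbb E\rho''(Y)=0$ gives the upper bound $c^\star\le\mathbb E\rho(Y)$. We exhibit matching choices.

**Geman–McClure.** With $u=1/(1+t^2)$, we have $\rho''=8u^3-6u^2$ and
$$\rho+\tfrac29\rho''=\tfrac14+\tfrac{16}9\left(u-\tfrac34\right)^2\left(u+\tfrac34\right).$$
At $u=3/4$, $\rho''=0$ and $\rho=1/4$.

**Welsch.** The function $\rho+\frac12\rho''=1-\frac12(1+t^2)e^{-t^2/2}$ is minimized at $t=1$, where $\rho''=0$.

**Andrews.** The function $\rho+\rho''/\pi^2$ equals $1/2$ for $|t|<1$ and $1$ for $|t|>1$. Also $\rho''(1/2)=0$.

**Tukey.** On $[-1,1]$, $\rho=3t^2-3t^4+t^6$. Put $\lambda=(3+2\sqrt{21})/150$ and $t_0^2=(6-\sqrt{21})/5$. Expanding gives
$$\rho(t)+\lambda\rho''(t)=6\lambda+t^2(t^2-t_0^2)^2\qquad(|t|\le1),\tag{7}$$
and the left side equals $1$ elsewhere. Since $\rho''(0)>0>\rho''(t_0)$, some symmetric distribution $p_0$ on $\{0,\pm t_0\}$ has $\mathbb E\rho''(Y)=0$. By (7), it has $\mathbb E\rho(Y)=6\lambda$. Thus $c^\star=6\lambda$. ∎

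We will need two further properties of $p_0$. For some $A>0$,
$$R_{p_0}(h)=c^\star+Ah^4+h^6\quad(|h|\le1-t_0),\qquad R_{p_0}(h)-c^\star\asymp\min\{1,h^4\}\quad(h\in\mathbb R).\tag{8}$$
The expansion follows from symmetry and $\mathbb E\rho''(Y)=0$. By (7), $g''>0$ at $0$ and $\pm t_0$, so $24\lambda A=\mathbb Eg''(Y)>0$.

For the second property, average (3) over $t=-Y$. This shows $R_{p_0}(h)>c^\star$ for $0<h\le\pi/\omega$. Finally, $\pi/\omega>0.89>t_0$, and $R_{p_0}$ is nondecreasing on $[t_0,\infty)$.

## B Proofs of the Estimation Error Bound and the Minimax Rates

### B.1 Proof of Theorem 5

Let $v(f,f')$ be the rejection probability of $f\oplus f'$, as a function of $x$. We use two pointwise facts. The first is
$$\mathcal L_{c'}(f\oplus f')\le\tfrac12\mathcal L_{c'}(f)+\tfrac12\mathcal L_{c'}(f').\tag{9}$$
This is an equality unless both pairs accept. If both accept, it suffices to treat $c'=c^\star$. When $|h-h'|\le\pi/\omega$, average (5) over $u=h,h'$ with $b=(h+h')/2$. Otherwise the midpoint rejects, and (4) applies.

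The second fact is
$$|\mathcal L_{c'}(f)-\mathcal L_{c'}(f')|+|\mathcal L_c(f\oplus f')-\mathcal L_{c'}(f)|\lesssim\sqrt{v(f,f')}.\tag{10}$$
This is immediate if $v\ge1/2$. Otherwise both pairs accept and $v\asymp(h-h')^2$, so it follows from the Lipschitz continuity of $\rho$.

Fix $f^\circ\in\mathcal F$ and put $\gamma=c'-c$. Write $P$ and $P_n$ for population and empirical means. By (2) and (9),
$$\widehat R_c(\hat f)+\tfrac\gamma2P_nv(f_1,f_2)\le\widehat R_{c'}(f_1\oplus f^\circ)-\tfrac\gamma2P_nv(f_1,f^\circ)\le\widehat R_{c'}(f^\circ)-\tfrac\gamma2P_nv(f_1,f^\circ).$$
Let $\Lambda=\mathcal L_c(\hat f)-\mathcal L_{c'}(f^\circ)$. By (10), $\Lambda^2\lesssim v(f_1,f_2)+v(f_1,f^\circ)$. Hence $P_n\Lambda\le-\eta P_n\Lambda^2$ for some $\eta\asymp\gamma$ with $\eta\le1/2$.

Put $\Lambda'=\Lambda+\frac\eta2\Lambda^2$, which satisfies $\Lambda'^2\le2\Lambda^2$. Then
$$P\Lambda\le(P-P_n)\Lambda-\eta P_n\Lambda^2\le(P-P_n)\Lambda'-\tfrac\eta4(P+P_n)\Lambda'^2.$$
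Take the supremum over all choices of $f_1,f_2$ and symmetrize with independent random signs $\xi_i$. This gives
$$\mathbb EP\Lambda\le2\,\mathbb E\sup_{\Lambda'}\frac1n\sum_{i=1}^n\Big(\xi_i\Lambda'(x_i,y_i)-\tfrac\eta4\Lambda'(x_i,y_i)^2\Big).$$

We now use the offset chaining bound [14, Lemma 6]. For a class with empirical $L_2$ entropy at most $H$, it bounds this expected supremum by a universal constant times
$$\frac{H(s)}{\eta n}+\frac1{\sqrt n}\int_0^s\sqrt{H(u)}\,du,\qquad\text{for every }s>0.$$
The map $\Lambda\mapsto\Lambda'$ is $2$-Lipschitz, so it affects only the constant. This proves the general bound.

It remains to bound $H$ in the three cases.

1. Here $H\le\log(2N^2)$. Let $s\to0$.
2. The midpoint loss is a Lipschitz function of the six quantities $r$, $r'$, $\rho(h-y)$, $\rho(h'-y)$, $\rho(\frac{h+h'}2-y)$ and $C(\frac{h-h'}2)_+$. Each is a difference of two bounded monotone functions of an affine function of $(x,y)$. The entropy bound for VC-subgraph classes [21, Theorem 2.6.7] gives $H(s)\lesssim d\log(2/s)$ for $s\le1$. Take $s=1/n$.
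3. The midpoint loss is Lipschitz in $(h,h')$, so $H(s)=O(s^{-\alpha})$ for $s\le1$. Take $s=n^{-1/(2+\alpha)}$. ∎

### B.2 Proof of Theorem 6

**Upper bounds.** For $c<c^\star$, apply Theorem 5 with $c'=c^\star$. For $c>c^\star$, empirical risk minimization without rejection achieves $O(\sqrt\varepsilon)$ by Hoeffding's inequality.

Consider the Tukey loss at $c=c^\star$. Suppose two regressors have residuals $t\pm\delta$ with $0\le\delta\le\pi/(2\omega)$. By (3), the slack in (9) at cost $c^\star$ is
$$\frac\omega2\int_{-\delta}^{\delta}\sin(\omega(\delta-|s|))\,g(t+s)\,ds\ \gtrsim\ \delta^4\ \gtrsim\ v^2.$$
To see this, note that the sine is $\gtrsim\delta$ for $|s|\le\delta/2$. By (7), $g(t+s)\gtrsim\delta^2$ on at least half of that interval. For larger $\delta$, the scaling argument used for (4) shows that the slack is $\gtrsim1=v^2$.

Raising the cost to $c'=c^\star+\gamma$ adds $\gamma v$ to the midpoint loss. Thus (9) holds at $c'$ up to an additive $O(\gamma^2)$. The proof of Theorem 5 then gives excess risk $O(\varepsilon/\gamma+\gamma^2)$. Take $\gamma=\varepsilon^{1/3}/2$.

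**Lower bounds.** Let $d=\lfloor\log_2N\rfloor\le n$. We use the regressors $x\mapsto a\langle\xi,x\rangle$ for $\xi\in\{\pm1\}^d$, with the uniform prior on $\xi$.

*Case $c<c^\star$.* Choose $a$ with $\rho(a)\ge1/2$. Let $x$ equal each basis vector $e_j$ with probability $1/(2n)$, and $0$ otherwise. Let $y=a\langle\xi,x\rangle$, so that the best regressor has risk zero. Each $e_j$ is absent from the sample with probability at least $1/2$. Every action at an absent point has posterior loss at least $\min\{c,1/4\}$. This gives order $d/n$.

For the other two cases, let $x$ be uniform on $e_1,\dots,e_d$. Given $x=e_j$, draw $y$ from $(1+s\xi_j\operatorname{sign}y)\,p(dy)$, where $p$ is symmetric and $0<s\le1$. The conditional risk of a prediction $h$ is
$$R_p(h)-s\xi_jT(h),\qquad T(h)=\tfrac12\mathbb E_p\big[\rho(h+|Y|)-\rho(h-|Y|)\big].$$
The function $T$ is odd and Lipschitz, and $|T|\le1$. The best regressor has risk at most $R_p(a)-sT(a)$.

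Let $b_j$ be the posterior mean of $\xi_j$. The posterior risk of $h$ at $e_j$ is $R_p(h)-sb_jT(h)$. Each tilted label distribution has KL divergence at most $s^2$ from $p$. Pinsker's inequality therefore gives
$$\mathbb Eb_j^2\le2I(\xi_j;\text{sample})\le2s^2n/d.\tag{11}$$

*Case $c>c^\star$.* Take $p$ and $a$ from Theorem 4. Then
$$T(a)=\mathbb E\rho(a+|Y|)-R_p(a)\ge R_p(0)-R_p(a)>0.$$
Every action, including rejection, has posterior risk at least $R_p(a)-s|b_j|$. Choose $s=T(a)\sqrt{d/(8n)}$. By (11), the excess risk is at least $sT(a)/2$, which has order $\sqrt{d/n}$.

*Tukey loss at $c=c^\star$.* Take $p=p_0$, so that $T'(0)=\mathbb E\rho'(|Y|)>0$. Let $a$ be a small constant times $s^{1/3}$. By (8), the best regressor has risk at most $c^\star-K_1s^{4/3}$ for some $K_1>0$. By (8) and $|T(h)|\lesssim\min\{1,|h|\}$, every action has posterior risk at least $c^\star-K_2|sb_j|^{4/3}$. By (11), the excess risk is at least
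$$s^{4/3}\big(K_1-K_2(2s^2n/d)^{2/3}\big).$$
Taking $s$ to be a small constant times $\sqrt{d/n}$ gives order $(d/n)^{2/3}$. ∎

## C Proof of Theorem 7

Put $\gamma=c^\star-c$. We first show that Theorem 4 survives when the loss is replaced by a polynomial minorant of fixed degree.

**Lemma 9.** *There is a $k=O((1+B)^3/\gamma)$ with the following property. For every finitely supported $\mu$ on $[-B,B]$ and every $y\in\mathbb R$, one can compute a polynomial $q$ of degree at most $k$ such that*
$$q(u)\le\rho(u-y)\ \text{ and }\ |q(u)|\lesssim1\ \text{ on }[-B,B],\qquad \mathcal L_c(h_\mu,r_\mu,y)\le\mathbb E_\mu q(U).$$

*Proof.* Let $D=2B+\pi/\omega$, $L=\sup|\rho'|$ and $\zeta=\gamma/(2(1+L)D^2)$. The functions $(1-C(v))/v^2$ and $(S(v)-v)/v^2$ extend to Lipschitz functions on $\mathbb R$. By Jackson's theorem, polynomials of degree $O(D/\zeta)$ approximate them within $\zeta$ on $[-D,D]$. This gives fixed polynomials $\tilde C,\tilde S$ of degree at most $k$ with
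$$|C(v)-\tilde C(v)|\le\zeta v^2,\qquad|S(v)-\tilde S(v)|\le\zeta v^2\qquad(|v|\le D).$$

Take $b$ as in (6). If $|b|>B+\pi/\omega$, then $\varphi_b$ is constant on $[-B,B]$, and we let $q$ be that constant. Otherwise put $v=u-b$ and
$$q(u)=c^\star+\rho_\star(b-y)\tilde C(v)+\rho'(b-y)\tilde S(v)-(1+L)\zeta v^2.$$
On $[-D,D]$ we have $1-C(v)\ge2v^2/D^2$. Hence, in both cases,
$$0\le\varphi_b(u)-q(u)\le\tfrac\gamma2\big(1-C(u-b)\big)\qquad(|u|\le B).$$
Together with (5), this gives the first two claims. By (6),
$$\mathbb E_\mu q(U)\ge\mathcal L_{c^\star}(h_\mu,r_\mu,y)-\gamma(1-r_\mu)=\mathcal L_c(h_\mu,r_\mu,y).\qquad∎$$

**The learner.** Fix an integer $j\ge0$, and define
$$m(u)=\big(1,u/B,\dots,(u/B)^k\big),\qquad\phi(x)=\big(1,x,x^{\otimes2},\dots,x^{\otimes(k+j)}\big).$$
Then $1\le\|\phi(x)\|^2\le k+j+1$. Choose a grid $\mathcal U\subset[-B,B]$ of size $O(k^2n^2)$ such that every $m(u)$ with $|u|\le B$ is within $n^{-2}$ of $m(\mathcal U)$. Let $Z=\operatorname{conv}(\{0\}\cup m(\mathcal U))$.

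A matrix $W$ defines a pair $f_W$ as follows. Project $W\phi(x)$ onto $Z$. Write the projection as $z=\kappa\,\mathbb E_\mu m(U)$, with $\kappa\in[0,1]$ and $\mu$ a distribution on $\mathcal U$. Set $f_W(x)=(h_\mu,\kappa r_\mu)$.

Start from $W_1=0$. For $t=1,\dots,n$, write $\phi_t=\phi(x_t)$ and do the following.

1. Compute the $z_t$ and $\mu_t$ that define $f_{W_t}(x_t)$.
2. Apply Lemma 9 to $(\mu_t,y_t)$, and write $q(u)-c=\langle\mathbf q_t,m(u)\rangle$.
3. With a step size $\eta$ specified below, update
$$\bar W_t=W_t+\frac{(z_t-W_t\phi_t)\phi_t^\top}{\|\phi_t\|^2},\qquad W_{t+1}=\bar W_t-\eta\,\mathbf q_t\phi_t^\top.$$

Output $f_{W_t}$ for a uniformly random $t\in\{1,\dots,n\}$.

The rows of $W_t$ lie in the span of the earlier features, so only the kernel $\sum_{i\le k+j}\langle x,x'\rangle^i$ is needed. The projection is a convex quadratic program. The objective in (1) is piecewise sinusoidal with $O(|\mathcal U|)$ pieces. The running time is therefore polynomial in $n$, $d$ and $j$.

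**The comparator.** Fix a linear pair $(\theta,\sigma)$. Define the soft rejector
$$r^\circ(x)=\Pr\big[\mathrm{Bin}\big(j,\tfrac{1+\sigma(x)}2\big)\ge j/2\big],$$
and let $f^\circ=(\langle\theta,\cdot\rangle,r^\circ)$. Hoeffding's inequality gives
$$R_c(f^\circ)\le R_c^\tau(\theta,\sigma)+e^{-j\tau^2/2}.\tag{12}$$
For $j=0$, we have $r^\circ\equiv1$ and $R_c(f^\circ)=R(\theta)$.

Each coordinate of $r^\circ(x)m(\langle\theta,x\rangle)$ is a sum of at most $2^j$ products. Each product has at most $k+j$ factors of the form $a_0+\langle a,x\rangle$ with $|a_0|+\|a\|\le1$. Such a product has a coefficient vector of norm at most $1$ with respect to $\phi$. Hence, in Frobenius norm,
$$r^\circ(x)\,m(\langle\theta,x\rangle)=W^\circ\phi(x),\qquad\|W^\circ\|\le M:=2^j\sqrt{k+1}.$$

**Regret.** The quantity $\mathcal L_c-c$ is proportional to the acceptance probability. The two inequalities in Lemma 9 therefore give
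$$\mathcal L_c(f_{W_t}(x_t),y_t)-c\le\langle\mathbf q_t,z_t\rangle,\qquad\mathcal L_c(f^\circ(x_t),y_t)-c\ge\langle\mathbf q_t,W^\circ\phi_t\rangle.$$
Since $\bar W_t\phi_t=z_t$, the difference $\Delta_t$ of these two losses satisfies
$$\Delta_t\le\langle\mathbf q_t\phi_t^\top,\bar W_t-W^\circ\rangle.$$
A polynomial of degree $k$ that is bounded by $1$ on $[-1,1]$ has coefficients of size $e^{O(k)}$. Thus $\|\mathbf q_t\phi_t^\top\|\le G:=e^{O(k)}\sqrt{j+1}$. We set $\eta=M/(G\sqrt n)$.

Let $D_t=\|W_t-W^\circ\|$. Projection is nonexpansive and $W^\circ\phi_t$ is within $n^{-2}$ of $Z$, so
$$\|z_t-W^\circ\phi_t\|\le\|(W_t-W^\circ)\phi_t\|+n^{-2}.$$
The matrices $W_t$ and $\bar W_t$ agree on the orthogonal complement of $\phi_t$. It follows that $\|\bar W_t-W^\circ\|\le D_t+n^{-2}$. Consequently $D_t\le M+n(n^{-2}+\eta G)\le3M\sqrt n$, and
$$2\eta\Delta_t\le(D_t+n^{-2})^2-D_{t+1}^2+\eta^2G^2.$$
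Summing over $t$ gives $2\eta\sum_t\Delta_t\le9M^2$.

Since $W_t$ is independent of $(x_t,y_t)$, taking expectations yields
$$\mathbb ER_c(\hat f)\le R_c(f^\circ)+e^{O(k)}\,2^j\sqrt{(j+1)/n}.$$
Part 1 is the case $j=0$. For part 2, take $j=\lceil\frac14\log_2n\rceil$. The last term is then at most $e^{O(k)}n^{-1/6}$, and the error in (12) is at most $n^{-\tau^2/6}$. ∎

## D Proof of Theorem 8

We use the following result of Bruna et al. [5, Theorem 1.1]. Let $w\sim N(0,I_d/2\pi)$, and let $v$ be a uniformly random unit vector shared by all samples. The *continuous LWE* problem is to distinguish samples $(w,z)$ of two kinds:

- *Planted:* $z=\Gamma\langle v,w\rangle+e\bmod1$, with independent noise $e\sim N(0,b^2/2\pi)$.
- *Null:* $z$ is uniform on $[0,1)$ and independent of $w$.

Suppose $\Gamma\ge2\sqrt d$, $b\in(0,1)$, and $\Gamma/b$ is polynomially bounded. Then a polynomial-time distinguisher gives quantum polynomial-time algorithms that approximate GapSVP and SIVP within polynomial factors. We take $\Gamma=2\sqrt d$ and $b=1/d$.

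Write $\bar\rho=1-\rho$. For both losses, it is supported on $[-1,1]$.

**Step 1: a nearly flat minimum near the critical cost.** For every small $a>0$, we construct a label distribution $p_a$ such that
$$0\text{ minimizes }R_{p_a},\qquad R_{p_a}(0)=c^\star+O(a),\qquad R_{p_a}(h)\le R_{p_a}(0)+O(a^5)\ \text{ for }|h|\le a.\tag{13}$$

For the Andrews loss, take the uniform distribution on $\{\pm1/2\}$. Its risk is $1/2$ on $[-1/2,1/2]$ and is no smaller elsewhere.

For the Tukey loss, add to $p_0$ the measure with density $A/2$ on $\{1\le|y|\le1+a\}$, and normalize. Then
$$1-R_{p_a}(h)=\frac{1-R_{p_0}(h)+J(|h|)}{1+Aa},\qquad J(h)=\frac A2\int_{(h-a)_+}^h\bar\rho(1-u)\,du.$$
For $u\ge0$ we have $\bar\rho(1-u)=u^3(2-u)_+^3$. Therefore $J(h)\le\min\{Ah^4,Aa/2\}$ for all $h\ge0$, and $J(h)=Ah^4-O(h^5)$ for $h\le a$.

Compare this with (8). The bound $Ah^4$ handles $|h|\le1-t_0$, and the bound $Aa/2$ handles all other $h$ when $a$ is small. Thus $J(|h|)\le R_{p_0}(h)-c^\star$ everywhere, and the difference is $O(a^5)$ for $|h|\le a$. This proves (13).

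**Step 2: a large Fourier coefficient.** Let $F(\nu)=\int\bar\rho(t)\cos(\nu t)\,dt$. Take $\nu=2\pi d^6$ for the Tukey loss and $\nu=2\pi d^6+\pi/2$ for the Andrews loss. Direct integration gives, respectively,
$$F(\nu)=\frac{96}{\nu^4}-\frac{1440}{\nu^6},\qquad F(\nu)=-\frac{\pi^2}{\nu(\nu^2-\pi^2)}.$$
In both cases $|F(\nu)|\gtrsim d^{-24}$ and $4\nu\in2\pi\mathbb Z$.

**Step 3: the reduction.** Fix $\eta\in(0,c-c^\star)$, and put $a=4\pi d/\nu\le2d^{-5}$. We convert a sample $(w,z)$ into an example $(x,y)$. Let $x=w/\sqrt d$ if $\|w\|\le\sqrt d$, and $x=0$ otherwise. The second case has probability $e^{-\Omega(d)}$.

With probability $1-\eta$, draw $y$ from $p_a$. Otherwise draw it from the density
$$\tfrac14\big(1+\operatorname{sign}(F(\nu))\cos(\nu y-2\pi z)\big),\qquad y\in[-2,2].$$
This integrates to one because $4\nu\in2\pi\mathbb Z$. Both distributions can be sampled efficiently.

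*Null samples.* The label is independent of $x$ and has law $p=(1-\eta)p_a+\eta\,\mathrm{Unif}[-2,2]$. The prediction $0$ minimizes the risk under each component. For large $d$, its risk $R_0=R_p(0)$ is below $c$. Hence every pair has RcR risk at least $R_0$.

*Planted samples.* Let $\theta=av$, which has norm at most $B$ for large $d$. Put $u=\langle\theta,x\rangle$. Then $|u|\le a$. When $\|w\|\le\sqrt d$, we also have $\nu u=2\pi\Gamma\langle v,w\rangle$, and therefore
$$\int_{-2}^2\bar\rho(u-y)\cos(\nu y-2\pi z)\,dy=F(\nu)\cos(\nu u-2\pi z)=F(\nu)\cos(2\pi e).$$
The risk under $\mathrm{Unif}[-2,2]$ is constant on $[-1,1]$, and $\mathbb E\cos(2\pi e)=\exp(-\pi b^2)\ge1/2$ for large $d$. With (13), this gives
$$R(\theta)\le R_0+O(d^{-25})-\tfrac\eta8|F(\nu)|+e^{-\Omega(d)}\le R_0-2\epsilon$$
for large $d$, where $\epsilon$ is a positive constant times $d^{-24}$.

Run the assumed learner with accuracy $\epsilon$, and evaluate its loss on one fresh example. The expected loss is at least $R_0$ for null samples and at most $R_0-\epsilon$ for planted samples. Averaging $d/\epsilon^2$ independent runs distinguishes the two cases with probability $1-e^{-\Omega(d)}$, in polynomial time. ∎

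## E Limitations

Our results concern smooth bounded losses and do not improve the known bounds for the squared loss. The fast-rate estimator (2) requires empirical risk minimization, whereas the efficient learner has slower, dimension-free rates. The constant in Theorem 7 is exponential in a polynomial of $B$ and $1/(c^\star-c)$, so that theorem is a complexity result rather than a practical method. We prove hardness only for the Tukey and Andrews losses. The reduction needs slowly decaying Fourier coefficients, which the Welsch and Geman–McClure losses lack. The computational complexity at exactly $c=c^\star$ remains open.
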